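# The Limits of Robust Inner Products for Subspace Clustering with Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Qu and Xu proposed the robust Dantzig selector for clustering points from $d$-dimensional subspaces of $\mathbb R^D$ in the presence of irrelevant features, and stated that it tolerates about $D/d$ such features. We determine how far their approach can go. First, both of their theorems are false as stated: one irrelevant feature can break the selector in the tuning range they prescribe. With a different tuning, however, the selector tolerates many more features than they claimed. Consider their random model and trimming rule, with adversarial features, fixed sampling density, polynomially many points, $d\to\infty$ and $D/d\to\infty$. We prove that the best-tuned selector has a sharp threshold at $(\sqrt2-1)D/\sqrt{d\log d}$ irrelevant features. For the class of all algorithms that see only the matrix of robust inner products, the sharp threshold is $\sqrt2\,D/\sqrt{d\log d}$. We also find both thresholds for every trimming level up to $D/2$.

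## 1 Introduction

High-dimensional data often lie on a union of low-dimensional subspaces, and subspace clustering asks which points share a subspace. When features are collected indiscriminately, some of them do not follow this structure. It is then important to know how many such features a method can withstand.

Sparse subspace clustering [5] writes each point as a sparse combination of the others. It has been analyzed for clean data [8], and for bounded noise and missing entries [3, 10]. An adversarial example for its noisy version appears in [9]. Thresholding the inner products is a simpler method with related guarantees [6]. These results do not cover features with arbitrary values.

For that setting, Qu and Xu [7] inserted the *robust inner product* of Chen, Caramanis and Mannor [4], which discards the largest coordinate products, into the Dantzig selector [2]. They state a tolerance of order $D/(d\log(DN))$ for $N$ points, with a tuning parameter $\lambda$ of order $d$. In sparse regression, thresholding robust inner products tolerates a corrupted fraction of one over the square root of the sparsity, up to a logarithm [4]. Together with [6], this suggests that thresholding should tolerate roughly $D/\sqrt d$ irrelevant features. It does not say what the selector tolerates, or whether a cleverer use of the same inner products could do better. We know of no earlier lower bound for either question.

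**Our contribution:** We give counterexamples to both theorems of [7] and locate the gap in their proof. We then find the asymptotically exact tolerance of the selector in the random model, against adversarial features. It is attained at $\lambda\approx\sqrt d$ and exceeds the stated tolerance by a factor of about $\sqrt d$. Just above it, one set of features defeats every $\lambda$ simultaneously. Finally, we prove a sharp lower bound for every algorithm that sees only the robust Gram matrix, regardless of running time. At fixed sampling density, the selector attains a fraction $1-1/\sqrt2$ of this limit.

## 2 Problem setup and method

### 2.1 Notations and model

The clean points $x_1,\dots,x_N\in\mathbb R^D$ are unit vectors, and $\Gamma_{ab}=\langle x_a,x_b\rangle$. We write $C(i)$ for the cluster of point $i$. Each $x_a$ is observed together with $k$ irrelevant features $o_a\in\mathbb R^k$, in unknown positions common to all points. The number $k$ is called $D_1$ in [7]. Unless stated otherwise, the features are arbitrary and may depend on the clean data.

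In the *random model*, $L\ge2$ subspaces of dimension $d$ are drawn independently and uniformly. Each contains $n$ independent uniform unit vectors, so $N=nL$. Throughout we assume, for a fixed constant $C$, that

$$d\to\infty,\qquad D/d\to\infty,\qquad d<n,\qquad N\le d^{C}. \tag{A}$$

"With high probability" (whp) means with probability tending to one. Put

$$h(q)=\sqrt{\frac{2\log(n/q)}{d}},\qquad M=h(1),\qquad \Delta=h(1)-h(\sqrt d).$$

The number $h(q)$ approximates the $q$-th largest correlation of a point within its cluster. Under (A) we have $\Delta\asymp M\asymp\sqrt{\log d/d}$ and $\sqrt{\log d/D}=o(M)$.

### 2.2 Method

The robust inner product at level $t$ removes the $t$ coordinate products of largest absolute value and sums the rest. Ties are broken by a fixed rule. Let $G$ be the $N\times N$ matrix of robust inner products of the observed points. We allow any deterministic integers $1\le k\le t\le D/2$. The rule in [7] is $t=k$.

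For a point $i$, let $\gamma=(G_{ai})_{a\ne i}$ and $\Sigma=(G_{ab})_{a,b\ne i}$.

**Robust Dantzig Selector:**
$$\min_c\ F(c),\qquad F(c)=\|c\|_1+\lambda\|\gamma-\Sigma c\|_\infty .$$

**Subspace Detection Property:** A vector $c$ is *non-trivial* if $c\neq0$, and *self-expressive* if it is supported in $I=C(i)\setminus\{i\}$. The selector *succeeds* if, for every $i$, every minimizer has both properties. It *fails* if, for some $i$, no minimizer has both. Neither notion depends on which minimizer a solver returns.

## 3 Main Results

All three theorems concern the random model under (A).

For the first, let $n=\rho d+1$ with $\rho>1$ fixed. We use the following result of [1], in the form given in [8, Lemma 7.4]. There is a constant $c(\rho)>0$ such that, with probability at least $1-e^{-d}$, the symmetrized convex hull of $\rho d$ uniform unit vectors in $\mathbb R^d$ contains the centered ball of radius

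$$r=c(\rho)\sqrt{\log\rho/d}. \tag{1}$$

This is the constant $c(\rho)$ used in [7].

**Theorem 1** (Features independent of the data). *Let $n=\rho d+1$ with $\rho>1$ fixed, let $t=k$, and suppose $d\le Dc^2(\rho)\log\rho/(12\log N)$.*

*(a) For $k=1$, there is a deterministic irrelevant feature such that whp the selector fails for all $\lambda\ge 2d/(c^2(\rho)\log\rho)$.*

*(b) If $D/(d^2\log d)\to\infty$ and $k\ge3D/\sqrt{d\log d}$, there are deterministic irrelevant features such that whp the selector fails for all $\lambda>0$.*

Deterministic features satisfy the independence hypothesis of [7, Theorem 2]. Part (a) covers the whole range of $\lambda$ in that theorem, including the recommended value. Section 5 refutes the deterministic theorem of [7].

To state the sharp thresholds, let $Z$ be the product of two independent standard normal variables. Define $\theta$, $\tau$ and $\sigma$ by

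$$\theta=t/D=\Pr(|Z|>\tau),\qquad \sigma=\mathbb E[Z^2;\,|Z|\le\tau],$$

and set

$$K(\lambda)=\frac{\sigma D}{2\tau}\big(h(1)-h(\lambda)\big),\qquad K_{\rm DS}=\frac{\sigma D}{2\tau}\Delta,\qquad K_{\rm all}=\frac{\sigma D}{2\tau}M .$$

**Theorem 2** (The selector). *Fix $\eta\in(0,1)$ and $\alpha\in(0,1/2)$.*

*(a) Let $\lambda$ be deterministic, with $d^\alpha\le\lambda\le\sqrt d/\log d$. If $k\le(1-\eta)K(\lambda)$, then whp the selector succeeds for all irrelevant features. If $k\ge(1+\eta)K(\lambda)$, then whp it fails for some irrelevant features.*

*(b) If $k\ge(1+\eta)K_{\rm DS}$, then whp there is one choice of irrelevant features for which the selector fails for all $\lambda>0$.*

Since $K(\sqrt d/\log d)=(1-o(1))K_{\rm DS}$, the best-tuned selector has threshold $K_{\rm DS}$. Choosing $\lambda$ from the data, even separately for each point, does not improve it.

**Theorem 3** (All algorithms that see only $G$). *Fix $\eta\in(0,1)$.*

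*(a) If $k\le(1-\eta)K_{\rm all}$, then whp, for all irrelevant features, the true clusters are the connected components of the graph that joins $a\ne b$ when $|G_{ab}|>\sigma M/2$.*

*(b) If $k\ge(1+\eta)K_{\rm all}$, then whp there are irrelevant features that make $G$ exactly invariant under exchanging two points from different clusters. Against these features, with the points presented in random order, no algorithm given only $G$ recovers the clusters, or has the subspace detection property, with probability above $1/2+o(1)$.*

**Corollary 1.** *Let $n=\rho d+1$ with $\rho>1$ fixed, and put $\omega=\max_{0<\theta\le1/2}\sigma/(2\tau)$. Up to factors $1+o(1)$, the thresholds are as follows.*

| Trimming level | Best-tuned selector | Best algorithm given $G$ |
|---|---|---|
| $t=k$ | $(\sqrt2-1)\,D/\sqrt{d\log d}$ | $\sqrt2\,D/\sqrt{d\log d}$ |
| Best $t\le D/2$ | $(\sqrt2-1)\,\omega D\sqrt{\log d/d}$ | $\sqrt2\,\omega D\sqrt{\log d/d}$ |

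**Remark 1.** Trimming a fixed fraction of the products gains a factor of order $\log d$ over the rule $t=k$. Numerically, $\omega\approx0.115$, attained near $\theta=0.028$.

**Remark 2.** More data can hurt the selector. For fixed $\theta$ and $n=d^\nu$ with $\nu>1$, the threshold $K_{\rm DS}$ is proportional to $\sqrt{2\nu}-\sqrt{2\nu-1}$, which decreases in $\nu$. In contrast, $K_{\rm all}$ increases.

**Remark 3.** The paper [7] leaves open the model in which each point has $k$ arbitrary entries, in positions that vary between points. Under (A), with $t=2k$ and $\lambda=\sqrt d/\log d$, the selector succeeds whp in that model for $k\le c_1D\sqrt{\log d/d}\,/\log D$. Here $c_1>0$ depends only on $C$. The proof is in Section S3.

## 4 Roadmap of the Proof

We use three deterministic lemmas about the selector and two probabilistic lemmas about $G$. All proofs are in the supplementary material.

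### 4.1 Self-expressiveness and non-triviality

For large $\lambda$, one wrong entry of $\gamma$ destroys self-expressiveness, however small the error is.

**Lemma 1.** *Let $j\notin C(i)$. Suppose $\Sigma=(\Gamma_{ab})_{a,b\neq i}$ and $\gamma_a=\Gamma_{ai}+\delta\,1_{a=j}$, with $\delta\ne0$. Let $S$ be the subspace of $x_i$, and suppose $\operatorname{conv}\{\pm x_a:a\in I\}$ contains the centered ball of radius $r$ in $S$. Put $\nu=\|P_Sx_j\|_2$ and $m=\max_{a\ne j}|\Gamma_{aj}|$. If*
$$(1+\nu/r)(m+r^2/2)<1/2,$$
*then for $\lambda\ge2/r^2$ no minimizer is supported in $I$.*

For moderate $\lambda$, the selector picks roughly the $\lambda$ nearest neighbors. Write $\gamma_{(q)}$ for the $q$-th largest $|\gamma_a|$.

**Lemma 2.** *Suppose $1/100\le G_{aa}\le2$ for all $a$, $|G_{ab}|\le m$ for all $a\ne b$, and $\lambda m\le1/2$. Put $p=\lceil\lambda/200\rceil$ and $q=\lfloor4\lambda\rfloor+1$, and assume $q<N$.*

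*(a) If $\gamma_{(1)}>\gamma_{(p)}$, then every minimizer is non-trivial.*

*(b) Every index $a$ in the support of a minimizer satisfies $|\gamma_a|\ge\gamma_{(q)}-2\lambda m^2$.*

A gap condition such as the one in (a) is needed, because an adversary can force the trivial solution by creating ties.

**Lemma 3.** *Suppose $|\gamma_b|=\|\gamma\|_\infty>0$ on a nonempty set $\mathcal Q$, and*
$$\Big|\sum_{b\in\mathcal Q}\operatorname{sgn}(\gamma_b)G_{ab}\Big|<|\mathcal Q|/\lambda_0\qquad\text{for all }a\in I.$$
*Then for $\lambda\le\lambda_0$, every nonzero $c$ supported in $I$ has $F(c)>F(0)$.*

### 4.2 Robust inner products in the random model

Let $\Gamma^i_{(q)}$ be the $q$-th largest value of $|\Gamma_{ia}|$ over $a\ne i$.

**Lemma 4.** *Whp, $|\Gamma_{ab}|=O(M)$ for all $a\neq b$, and $|\Gamma_{ab}|=O(\sqrt{\log d/D})$ for all pairs from different clusters. For any deterministic integer $1\le q\le3\sqrt d$, whp:*

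- *$\Gamma^i_{(q)}\ge h(q)-o(M)$ for all $i$;*
- *$\Gamma^i_{(q)}\le h(q)+o(M)$ for any one prescribed $i$, and for all $i$ if $q\to\infty$.*

Let $T^u$ be the robust Gram matrix of the *clean* points at level $u$, and put $T=T^t$. Let $\pi_{ab}$ be the $t$-th largest absolute coordinate product of $x_a$ and $x_b$.

**Lemma 5.** *Whp the following hold uniformly over $a\neq b$ and over all irrelevant features.*

*(a) $T^u_{ab}=\sigma\Gamma_{ab}+o(M)$ for all integers $u\ge0$ with $t-MD/\tau\le u\le t$.*

*(b) $1/100\le G_{aa}\le1$. If $k\le MD/\tau$, then $|G_{ab}-\sigma\Gamma_{ab}|\le k\tau/D+o(M)$.*

*(c) If $t\ge Dd^{-2/3}$, then $\pi_{ab}\ge(1-o(1))\tau/D$ and $\pi_{aa}\ge c_0\tau/D$, where $c_0>0$ is an absolute constant.*

Thus trimming scales correlations by $\sigma$, and the adversary can move an entry by about $B=k\tau/D$. When $2B>\sigma\Delta$, it can tie the largest $\sqrt d$ correlations of a point, which defeats all $\lambda$ up to well beyond $1/M$. A small extra budget makes another cluster a cheap substitute for that point, which defeats all larger $\lambda$. When $2B>\sigma M$, it can move two rows of $G$ to their common average.

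## 5 A numerical example

The following counterexample can be checked by hand. Let $D=100$ and $k=t=1$, and take

$$x_1=x_2=\tfrac1{10}(1,1,\dots,1),\qquad x_3=x_4=\tfrac1{10}(1,-1,\dots,1,-1),$$
$$(o_1,o_2,o_3,o_4)=(1/400,\ 800,\ 2,\ 800).$$

The subspaces are orthogonal lines. The incoherence is $0$, the inradius is $1$, and all clean entries have size $1/10$. Theorem 1 of [7] therefore asserts success for $1/0.94<\lambda<50$.

Consider $i=1$. In every entry of $\Sigma$ and $\gamma$ except $\gamma_3$, the irrelevant product is at least $2$ and is the one trimmed. The remaining entry is $\delta=\gamma_3=0.005\pm0.01\ne0$, with the sign depending on the tie rule. Hence

$$F(c)=\|c\|_1+\lambda\max\{|1-c_2|,\ |\delta-c_3-c_4|,\ |c_3+c_4|\}.$$

Let $\lambda>2$. If $c_3=c_4=0$, the maximum $s$ is at least $|\delta|$ and $|c_2|\ge1-s$. So $F(c)\ge1+(\lambda-1)|\delta|$. The vector $(1-|\delta|/2,\ \delta/2,\ 0)$ has the smaller value $1+\lambda|\delta|/2$. The selector therefore fails for every $\lambda>2$.

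The gap is in Section 1.1 of the supplement to [7], where a primal-dual pair for one cluster is padded with zeros. Their Lemma 1 needs the dual vector to be supported on rows of maximal residual in the *full* problem. The residuals outside the cluster are never checked.

## 6 Conclusion and future work

In the random model under (A), the robust Dantzig selector should be tuned at $\lambda\approx\sqrt d$. It is then within a constant factor of every method based on the same robust Gram matrix.

The sharp lower bounds use features chosen after seeing the clean data. For features independent of the data, Theorem 1(b) gives the right order for the selector with $t=k$ and large $D$, but we have not determined the constant. Theorem 3 places no restriction on algorithms that inspect individual features or combine several trimming levels.

## References

[1] D. Alonso-Gutiérrez. On the isotropy constant of random convex sets. *Proc. Amer. Math. Soc.*, 2008.

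[2] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 2007.

[3] Z. Charles, A. Jalali and R. Willett. Subspace clustering with missing and corrupted data. arXiv:1707.02461.

[4] Y. Chen, C. Caramanis and S. Mannor. Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725.

[5] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. PAMI*, 2013.

[6] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inform. Theory*, 2015.

[7] C. Qu and H. Xu. Subspace clustering with irrelevant features via robust Dantzig selector. *NIPS*, 2015.

[8] M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[9] Y. Wang, Y.-X. Wang and A. Singh. Graph connectivity in noisy sparse subspace clustering. arXiv:1504.01046.

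[10] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. arXiv:1309.1233.

---

# Supplementary Material

For a candidate $c$, write $R=\gamma-\Sigma c$ and $s=\|R\|_\infty$. An estimate holds *with overwhelming probability* (wop) if its failure probability is $O(d^{-A})$ for any fixed $A$, with implicit constants allowed to depend on $A$. By (A), such estimates survive a union bound over all pairs of points.

The variable $|Z|$ has density $\frac2\pi K_0(y)=\frac2\pi\int_0^\infty e^{-y\cosh v}\,dv$. Consequently

$$\Pr(|Z|>y+\zeta)\le e^{-\zeta}\Pr(|Z|>y)\qquad(y,\zeta\ge0). \tag{2}$$

In particular $\tau\le\log(1/\theta)$. As $\theta\to0$ we have $\tau\sim\log(1/\theta)$ and $\sigma\to1$. Since $\theta\le1/2$, both $\tau$ and $\sigma$ are bounded below by positive constants.

## S1 Proofs of the lemmas

**Proof of Lemma 1.** Let $c$ be supported in $I$, and put $w=x_i-\sum_ac_ax_a\in S$. Then $R_a=\langle x_a,w\rangle+\delta1_{a=j}$. The rows in $I$ give $s\ge r\|w\|_2$. Row $j$ then gives $|\delta|\le s(1+\nu/r)$, so $s>0$.

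Write $w=\sum_{a\in I}y_ax_a$ with $\|y\|_1\le\|w\|_2/r\le s/r^2$. The vector $c'=c+y+\delta e_j$ has residual $0$ in row $j$ and $-\delta\Gamma_{aj}$ in every other row $a$. Therefore

$$F(c')-F(c)\le\frac s{r^2}+|\delta|(1+\lambda m)-\lambda s\le\lambda s\Big[\frac12+\Big(1+\frac\nu r\Big)\Big(\frac{r^2}2+m\Big)-1\Big]<0.\qquad\square$$

**Proof of Lemma 2.** (a) The set $\mathcal M$ on which $|\gamma_a|$ is maximal has fewer than $\lambda/200$ elements, so $m|\mathcal M|\le1/400$. Take $c_a=\epsilon\operatorname{sgn}\gamma_a$ on $\mathcal M$, and zero elsewhere. For small $\epsilon>0$ we have $s\le\gamma_{(1)}-\epsilon(1/100-1/400)$. Hence $F(c)-F(0)\le\epsilon\lambda(1/200-3/400)<0$.

(b) At a minimizer, the subgradient condition gives a vector $\xi$ with

$$\|\xi\|_1\le\lambda,\qquad\langle\xi,R\rangle=\lambda s,\qquad(\Sigma\xi)_a=\operatorname{sgn}c_a\ \text{ whenever }c_a\ne0 .$$

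If $c_a\ne0$, then $G_{aa}\xi_a\operatorname{sgn}c_a\ge1-\lambda m\ge1/2$. So $\xi_a$ has the sign of $c_a$ and $|\xi_a|\ge1/4$. It follows that the support has at most $4\lambda$ elements, and that $R_a=s\operatorname{sgn}c_a$ on it.

Also $\|c\|_1\le F(0)\le\lambda m$. The identity $\gamma_a=R_a+G_{aa}c_a+\sum_{b\ne a}G_{ab}c_b$ now gives $|\gamma_a|\ge s-\lambda m^2$ on the support. One of the $q$ largest entries of $|\gamma|$ lies outside the support, and its row gives $s\ge\gamma_{(q)}-\lambda m^2$. $\square$

**Proof of Lemma 3.** Averaging $\operatorname{sgn}(\gamma_b)R_b$ over $\mathcal Q$ gives $s>\|\gamma\|_\infty-\|c\|_1/\lambda_0$. Thus $F(c)>F(0)+(1-\lambda/\lambda_0)\|c\|_1$. $\square$

**Proof of Lemma 4.** The first two bounds follow from the spherical cap estimate in dimensions $d$ and $D$. Since correlations between clusters are $o(M)$, it suffices to study the order statistics within a cluster.

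Given $x_i$ and its subspace, the $n-1$ correlations are independent, with density proportional to $(1-y^2)^{(d-3)/2}$. Hence $\Pr(|\Gamma_{ia}|\ge y)=e^{-dy^2/2}d^{o(1)}$ for $y\asymp M$.

Fix $\zeta\in(0,0.1)$. For large $d$ we have $h(q)\ge0.7M$. The expected number of absolute correlations above $h(q)-\zeta M$ is then at least $qn^\zeta$. By Chernoff's bound, there are at least $q$ of them wop. The expected number above $h(q)+\zeta M$ is at most $qn^{-\zeta}$. The probability that there are at least $q$ of these is at most $(en^{-\zeta})^q$. This tends to zero, and is $o(1/N)$ when $q\to\infty$. $\square$

**Proof of Lemma 5.**

*Reduction to independent coordinates.* We use the classical relation between Wishart and matrix beta distributions, in the following form. Let $W$ be a standard Gaussian $D\times2$ matrix, and let $P$ be an independent uniform orthogonal projection of rank $d$. The normalized columns of $PW$ have the law of two points in one cluster.

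Write $W=\Phi S^{1/2}$ in polar form, and put $Y=\Phi^TP\Phi$. The law of $Y$ given $W$ does not depend on $W$, and it is invariant under orthogonal conjugation. The matrices $PW$ and $WY^{1/2}$ have Gram matrices $S^{1/2}YS^{1/2}$ and $Y^{1/2}SY^{1/2}$, so they have the same singular values. Both laws are invariant under left and right orthogonal multiplication. They are therefore equal.

We may thus write $x_a=v/\|v\|_2$ and $x_b=w/\|w\|_2$, where, given a random number $\varphi$, the pairs $(v_f,w_f)$ are independent standard bivariate normals with correlation $\varphi$. For different clusters this holds with $\varphi=0$.

By Bernstein's inequality, wop $\|v\|_2\|w\|_2=(1+o(1))D$ and $\Gamma_{ab}=\varphi+O(\sqrt{\log d/D})$. The cap estimate then gives $|\varphi|=O(M)$ wop. Condition on such a $\varphi$, and put $z_f=v_fw_f$. Comparing Gaussian densities on $[-d^{1/8},d^{1/8}]^2$ gives, uniformly over Borel sets $E\subset\mathbb R^2$,

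$$\Pr\nolimits_\varphi(E)=(1+o(1))\Pr\nolimits_0(E)+O(e^{-d^{1/4}/2}). \tag{3}$$

*Part (a).* By (3), and by Markov's inequality applied to high moments of centered sums, wop

$$\sum_f z_f^4=O(D),\qquad\#\{f:|z_f|>\tau\}=t+o(D),\qquad\sum_{|z_f|\le\tau}z_f^2=(\sigma+o(1))D.$$

Let $\Omega_u$ index the $D-u$ smallest $|z_f|$. For the stated values of $u$, it differs from $\{f:|z_f|\le\tau\}$ in $o(D)$ elements. Cauchy–Schwarz gives $\sum_{\Omega_u}z_f^2=(\sigma+o(1))D$.

Given all the magnitudes $|z_f|$, the signs are independent, and the conditional mean of $z_f$ is

$$|z_f|\tanh\frac{\varphi|z_f|}{1-\varphi^2}=\varphi z_f^2+O\big(|\varphi|^3(z_f^2+z_f^4)\big).$$

Apply the maximal Hoeffding inequality in order of increasing magnitude. Wop, simultaneously for all these $u$,

$$\sum_{\Omega_u}z_f=\varphi(\sigma+o(1))D+O(M^3D)+O(\sqrt{D\log d}).$$

Dividing by $\|v\|_2\|w\|_2$ proves (a).

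*Part (b).* The entry $G_{aa}$ sums the $D+k-t\le D$ smallest observed squares, so it is at most $1$. It includes at least $D/2$ clean squares. Wop at least $0.7D$ coordinates satisfy $v_f^2\ge0.1$. Hence $G_{aa}\ge0.02-o(1)$.

Now let $a\ne b$, and suppose $\ell$ irrelevant products survive. Then the $u=t-k+\ell$ largest clean products are trimmed, and no survivor exceeds any of them in absolute value. Let $|z|_{(u)}$ be the $u$-th largest $|z_f|$. By (a), it suffices to prove

$$\ell\,|z|_{(u)}\le k\tau+o(MD)\qquad(1\le\ell\le k). \tag{4}$$

Suppose first that $\theta>d^{-1/4}$, so that $k=o(t)$. For fixed $\zeta>0$, (2), (3) and Chernoff's bound show that wop fewer than $t-k$ of the $|z_f|$ exceed $\tau+\zeta$. This gives (4).

Suppose next that $\theta\le d^{-1/4}$. Since $|z_f|\le(v_f^2+w_f^2)/2$, we have $\Pr(|z_f|>y)\le e^{-y/(1+|\varphi|)}$. A union bound over sets of $u$ coordinates shows that, except with probability $De^{-\sqrt D}$,

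$$|z|_{(u)}\le(1+|\varphi|)\big(\log(eD/u)+\sqrt D/u\big)\qquad\text{for all }u\geq1 .$$

We have $u\ge\ell$, $t/u\le k/\ell$ and $\ell\log(ek/\ell)\le k$. Therefore

$$\ell|z|_{(u)}\le(1+o(1))\big(k\log(1/\theta)+k+\sqrt D\big).$$

This gives (4), because $\tau\sim\log(1/\theta)\to\infty$, $k\tau\le MD$ and $\sqrt D=o(MD)$.

*Part (c).* Here $t\ge d^{1/3}$. For small fixed $\zeta>0$, (2) and (3) show that the expected number of $|z_f|$ above $\tau-\zeta$ is at least $(1-o(1))e^\zeta t$. Chernoff's bound gives the first claim.

For a small absolute constant $c'>0$, we have $\Pr(v_f^2>c'\log(1/\theta))\ge1.5\,\theta$ for all $\theta\le1/2$. Chernoff's bound and $\tau\le\log(1/\theta)$ give the second claim. $\square$

**Two facts used in the constructions.** First, if all irrelevant products of a pair have absolute value below $\pi_{ab}$, then none is trimmed, and

$$G_{ab}=T_{ab}+\langle o_a,o_b\rangle. \tag{5}$$

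Second, if $k$ is at least a constant multiple of $MD/\tau$, then $\theta\log(1/\theta)\ge\theta\tau\gtrsim M$. In that case Lemma 5(c) applies, $\tau\le\log d$, and $MD/\tau\to\infty$.

From now on, fix points $i$ and $j$ in different clusters. Unused features are set to zero.

## S2 Proof of Theorem 1

**(a)** Set $o_i=1/D$, $o_j=2$, and $o_a=2D$ for all other $a$. Except for the pairs $\{i,i\}$ and $\{i,j\}$, the irrelevant product is at least $2$. It is trimmed, so the corresponding entry of $G$ equals that of $\Gamma$.

Whp the clean product $z^*$ of largest magnitude for the pair $\{i,j\}$ satisfies $|z^*|>2/D$. Then $\delta=G_{ij}-\Gamma_{ij}=2/D-z^*\ne0$.

Apply Lemma 1 with $r$ from (1). Whp $m\le(1+o(1))M$ and $\nu=(1+o(1))\sqrt{d/D}$. Therefore

$$(1+\nu/r)(m+r^2/2)\le(1+o(1))\sqrt{\frac{2d\log n}{Dc^2(\rho)\log\rho}}+o(1)\le\frac1{\sqrt6}+o(1)<\frac12 .$$

The selector fails for all $\lambda\ge2/r^2$.

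**(b)** Put $\kappa=0.99\,\tau/D$. Use $k$ identical features, equal to $\kappa/2$ at $i$, to $2$ at $j$, and to $4/\kappa$ elsewhere. As in (a), all entries of $\Sigma$ and $\gamma$ other than $\gamma_j$ are clean.

The bound on $k$ gives $k\tau/D\ge(3/2-o(1))\sqrt{\log d/d}$, while $M\sim\sqrt{2\log d/d}$. By (5) and Lemmas 4 and 5, whp $\gamma_j=T_{ij}+k\kappa\ge1.04M$, and so $\gamma_j=\|\gamma\|_\infty$.

Lemma 1 handles $\lambda\ge2/r^2$ as before. For smaller $\lambda$, put $\mu=\max_{a\in I}|\Gamma_{aj}|$. Then $\mu=o(1/d)$, so $\lambda\mu<1$. Every nonzero $c$ supported in $I$ satisfies

$$F(c)\ge\|c\|_1+\lambda(\gamma_j-\mu\|c\|_1)>F(0).\qquad\square$$

## S3 Proof of Theorem 2

### S3.1 Success below the threshold

Let $B=k\tau/D$, so that $2B\le(1-\eta)\sigma(h(1)-h(\lambda))$. In the stated range of $\lambda$, we have $h(1)-h(\lambda)\asymp M$ and $h(\lambda)\ge0.7M$.

By Lemmas 4 and 5, Lemma 2 applies with $m=O(M)$ and $\lambda m=o(1)$. Both $h(p)$ and $h(q)$ equal $h(\lambda)+o(M)$. For every point and all irrelevant features,

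$$\gamma_{(1)}-\gamma_{(p)}\ge\sigma(h(1)-h(\lambda))-2B-o(M)>0 .$$

So every minimizer is non-trivial. Since $2B\le0.3\,\sigma M$, we also have

$$\gamma_{(q)}-2\lambda m^2\ge\sigma h(\lambda)-B-o(M)\ge B+0.3\,\sigma M .$$

Entries of $\gamma$ outside the cluster have size at most $B+o(M)$. So every minimizer is self-expressive.

*Proof of Remark 3.* Whp every squared clean entry is at most some $\epsilon^2=O(\log D/D)$. A pair of points has at most $t=2k$ corrupted products, and at most $2t$ of its clean products are overwritten or trimmed. If a corrupted product survives, then some uncorrupted product was trimmed, so the survivor has size at most $\epsilon^2$. Hence $|G_{ab}-\Gamma_{ab}|\le3t\epsilon^2$ for all $a,b$. For small $c_1$ this is at most $\Delta/4$. The argument above then applies with $\sigma=1$ and $B=\Delta/4$.

### S3.2 Failure for all $\lambda$

Let $Q=\lceil\sqrt d\rceil$, and let $\mathcal Q\subset I$ index the $Q$ largest values of $|\Gamma_{ib}|$ over $b\in I$. Put

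$$\varepsilon_b=\operatorname{sgn}\Gamma_{ib},\qquad H=\sigma\,\frac{h(1)+h(Q)}2,\qquad J=C(j)\setminus\{j\}.$$

For $a\in I$, define the target $\bar\gamma_a=\varepsilon_aH$ if $a\in\mathcal Q$, and $\bar\gamma_a=T_{ia}$ otherwise. By Lemmas 4 and 5(a),

$$|\bar\gamma_b-T_{ib}|\le\sigma\Delta/2+o(M)\ \text{ on }\mathcal Q,\qquad|\bar\gamma_a|<H\ \text{ on }I\setminus\mathcal Q.$$

**The features.** A *block* of size $k'$ consists of $k'$ identical features. They equal $1$ on a set $U$, equal $\delta_a/k'$ at each $a$ in a disjoint set $V$, and vanish elsewhere. Fix a small constant $\beta>0$, put $k_0=\lceil2\beta MD/\tau\rceil$, and use four blocks:

| $U$ | $V$ | $\delta_a$ | Size |
|---|---|---|---|
| $\{i\}$ | $\mathcal Q$ | $\bar\gamma_a-T_{ia}$ | $\lceil(1+\eta/2)K_{\rm DS}\rceil$ |
| $\{i\}$ | $\{j\}$ | $\beta M-T_{ij}$ | $k_0$ |
| $\{j\}$ | $I$ | $-T_{ja}$ | $k_0$ |
| $J$ | $I$ | $\beta\bar\gamma_a$ | $k_0$ |

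Choose $\beta$ so that $\beta M<H$, $k_0\le MD/\tau$, and the total size is at most $(1+\eta)K_{\rm DS}$. This is possible because $\sigma\Delta\asymp M$.

In each block, the products on $U\times V$ have size at most $(1+o(1))\tau/((1+\eta/2)D)$. They survive by Lemma 5(c), and add exactly $\delta_a$ to the entry. The products on $V\times V$ have size at most $(\tau/D)^2$, and add only $o(M)$ in total. For distinct $a,b\in J$, the $k_0$ products equal to $1$ are trimmed, so $G_{ab}=T^{t-k_0}_{ab}$.

By (5) and Lemma 5(a), the resulting matrix has the following properties.

1. $\gamma_a=\bar\gamma_a$ on $I$, $\gamma_j=\beta M$, and $\gamma_a=o(M)$ elsewhere.
2. $G_{ja}=0$ for $a\in I$.
3. $G_{ab}=\beta\gamma_a+o(M)$ for $a\in I$ and $b\in J$.
4. Every other off-diagonal entry of $\Sigma$ equals $\sigma\Gamma_{ab}+o(M)$.

**Small $\lambda$.** For $b\in I$, write $x_b=\Gamma_{ib}x_i+y_b$. Then $\Gamma_{ab}=\langle y_a,y_b\rangle+O(M^2)$ for $a,b\in I$.

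Condition on $x_i$, on all the $\Gamma_{ib}$, and on each $y_b$ up to sign. This fixes $\mathcal Q$ and the $\varepsilon_b$, and leaves the signs of the $y_b$ independent and uniform. Whp $|\langle y_a,y_b\rangle|=O(M)$ for all $a\ne b$. Hoeffding's inequality and property 4 give, whp for all $a\in I$,

$$\Big|\sum_{b\in\mathcal Q}\varepsilon_bG_{ab}\Big|\le1+O(M\sqrt{Q\log d})+o(QM)=o(QM).$$

The last step uses $QM\to\infty$. By property 1, $|\gamma_b|=H=\|\gamma\|_\infty$ on $\mathcal Q$. So Lemma 3 applies with some $\lambda_0$ satisfying $\lambda_0M\to\infty$, and the selector fails for all $\lambda\le\lambda_0$.

**Large $\lambda$.** By properties 1 and 2, every $c$ supported in $I$ has $R_j=\beta M$. Hence $F(c)\ge\lambda\beta M$. Compare it with

$$c'=\frac{\mathbf 1_J}{\beta|J|}+\frac{\beta M}{G_{jj}}\,e_j .$$

The law of the clean data is invariant under independent sign changes of the points. Hoeffding's inequality therefore gives $\sum_{b\in J\setminus\{a\}}\Gamma_{ab}=O(M\sqrt{n\log d})$ whp for all $a$.

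By properties 3 and 4, the first term of $c'$ contributes $\gamma_a+o(M)$ to $(\Sigma c')_a$ for $a\in I$, and $o(M)$ for all other $a$. Its diagonal contribution is only $O(1/n)$. The second term contributes $\beta M$ in row $j$ and $O(M^2)$ elsewhere. Thus $\|\gamma-\Sigma c'\|_\infty=o(M)$.

Uniformly over $\lambda\ge\lambda_0$,

$$F(c')=O(1)+\lambda\,o(M)=o(\lambda M)<F(c).$$

This proves (b).

### S3.3 Failure at a given $\lambda$

Take $Q=\lceil2\lambda\rceil$, and define $\mathcal Q$, $H$ and $\bar\gamma$ as above. Use only the first block, with size $\lceil(1+\eta/2)K(\lambda)\rceil$. The required shifts are at most $\sigma(h(1)-h(\lambda))/2+o(M)$, so the products again survive. Hence $|\gamma_b|=H=\|\gamma\|_\infty$ on $\mathcal Q$. For all $a\in I$,

$$\Big|\sum_{b\in\mathcal Q}\varepsilon_bG_{ab}\Big|\le1+O(QM)<2\le Q/\lambda .$$

Lemma 3 with $\lambda_0=\lambda$ completes the proof of (a). $\square$

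## S4 Proof of Theorem 3

### S4.1 Recovery by thresholding

Here $k\tau/D\le(1-\eta)\sigma M/2$. By Lemmas 4 and 5(b), whp the graph has no edge between clusters, and it contains every pair with $|\Gamma_{ab}|\ge(1-\eta/4)M$. It remains to show that these pairs connect each cluster wop. We adapt the usual cut argument for Erdős–Rényi graphs.

Write $x_b=g_b/\|g_b\|_2$, with $g_b$ standard Gaussian in the subspace. Wop all $\|g_b\|_2=(1+o(1))\sqrt d$. In that case the event

$$E_{ab}=\big\{|\langle x_a,g_b\rangle|\ge(1-\eta/8)\sqrt{2\log n}\big\}$$

implies an edge. Its probability $p$ is at least $n^{-1+\eta/8}$ for large $d$.

Fix a set $U$ of $1\le u\le n/2$ points in the cluster, and condition on them. We may assume that their mutual correlations are $O(M)$, since wop this holds for all pairs at once. For the other points $b$ of the cluster, the variables $Y_b=\sum_{a\in U}1_{E_{ab}}$ are independent. Each has mean $up$ and, by (3), variance at most $up+\delta u^2p^2$, where $\delta=o(1)$. The second moment inequality gives

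$$\Pr(Y_b>0)\ge\frac{up}{1+(1+\delta)up}.$$

If $u\le n^{1-\eta/16}$, we use the lower bound $\min(up,1)/3$. The probability that all $Y_b$ vanish is then at most $\exp(-un^{\eta/16}/6)$, and there are at most $n^u$ such sets.

If $u>n^{1-\eta/16}$, then $up\to\infty$. The probability that all $Y_b$ vanish is at most $(o(1))^{n/2}$, and there are at most $2^n$ such sets.

Both union bounds are smaller than any fixed power of $1/d$. This proves (a).

### S4.2 Two indistinguishable points

A point $a\ne i,j$ shares a cluster with at most one of $i$ and $j$. Lemmas 4 and 5(a) therefore give $|T_{ia}-T_{ja}|\le\sigma M+o(M)$.

Take $k_1=\lceil(1+\eta/2)K_{\rm all}\rceil$ identical features, with values

$$\frac1D\ \text{ at }i,\qquad-\frac1D\ \text{ at }j,\qquad\frac{D(T_{ja}-T_{ia})}{2k_1}\ \text{ at }a\ne i,j.$$

The products for the pairs $\{i,a\}$ and $\{j,a\}$ have size at most $(1+o(1))\tau/((1+\eta/2)D)$. By Lemma 5(c) and (5),

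$$G_{ia}=G_{ja}=(T_{ia}+T_{ja})/2\qquad(a\ne i,j).$$

It remains to equalize the two diagonal entries. The number $\sqrt{T_{aa}}$ is the distance from $x_a$ to the set of $t$-sparse vectors, so it is a $1$-Lipschitz function of $x_a$. Both $x_i$ and $x_j$ are uniform on the unit sphere of $\mathbb R^D$. Concentration of measure gives $|T_{ii}-T_{jj}|=O(\sqrt{\log d/D})=o(M)$ whp.

Add $k_2=\lfloor\eta K_{\rm all}/4\rfloor$ further features. They vanish except at whichever of $i,j$ has the smaller diagonal entry of $T$, where their square is $|T_{ii}-T_{jj}|/k_2$. They change no off-diagonal entry. All irrelevant squares at $i$ and $j$ are $o(\tau/D)$, so Lemma 5(c) and (5) give $G_{ii}=G_{jj}$. We have used $k_1+k_2\le k$ features, and $G$ is invariant under exchanging $i$ and $j$.

Finally, pair each ordering of the points with the ordering that exchanges $i$ and $j$. The two orderings give the algorithm the same input. The position holding $x_i$ in the first holds $x_j$ in the second, and its two sets of cluster-mates are nonempty and disjoint. No partition, and no nonzero coefficient vector for that position, is correct for both orderings. On the event constructed above, the success probability is therefore at most $1/2$, even for a randomized algorithm. $\square$

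## S5 Proof of Corollary 1

For fixed $\rho$ we have $M\sim\sqrt{2\log d/d}$ and $\Delta\sim(\sqrt2-1)\sqrt{\log d/d}$. Theorems 2 and 3 compare $2k\tau/(\sigma D)$ with $\Delta$ and $M$, respectively.

Suppose $t=k$. If $\theta\to0$, then $2k\tau/(\sigma D)\sim2\theta\log(1/\theta)$. This expression is increasing for small $\theta$, and at $\theta=a/\sqrt{d\log d}$ it equals $(a+o(1))\sqrt{\log d/d}$. If $\theta$ stays bounded away from zero, then $2k\tau/(\sigma D)$ does too, so it exceeds both thresholds. Passing to subsequences covers every case and gives the first row.

For the second row, $\sigma/(2\tau)$ is continuous on $(0,1/2]$ and tends to zero as $\theta\to0$. It therefore attains its maximum $\omega$ at some $\theta_*>0$. No trimming level gives larger thresholds. The level $t=\lfloor\theta_*D\rfloor$ attains them, and is admissible because both thresholds are $o(D)$. $\square$
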